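\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\ph}{\varphi}

\begin{document}

\title{\bf Sharp lag thresholds for nonparametric volatility change detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a change in the volatility function of a nonparametric AR-ARCH model can be distinguished from a stable volatility function of $d$ lags. Suppose that the innovation density is known and regular. Let the regression function and the two volatility regimes be unknown bounded Lipschitz functions of a fixed number of lags, with the regimes bounded away from zero. We show that the critical order is $d=(\log n)/C$, where $C$ is the Chernoff information rate between the regimes. Below this order one test is consistent and has vanishing level uniformly over all measurable volatility functions, without stationarity or mixing assumptions. Above it, the power of any test, averaged over the change time, is asymptotically at most $2e$ times its level. Thus large breaks can be undetectable when small ones are detectable. For zero mean, Gaussian innovations and a variance break of size $n^{-b}$, the critical order is $16(1-4b)n^{2b}\log n$ if $0<b<1/4$. It is $\sqrt n$, up to logarithmic factors, if $1/4\le b<1/2$.
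\end{abstract}

\section{Introduction}

This paper deals with the limits of testing a volatility function for structural stability. A rejection by such a test is usually read as a change of regime. But a stable volatility function of many lags can also produce long calm and long turbulent periods. We determine how many lags the null hypothesis may contain before the two explanations cannot be told apart.

Parametric ARCH models were treated by Kokoszka and Leipus (1999), among many others. In nonparametric models, Chen, Choi and Zhou (2005) studied scale changes and Selk and Neumeyer (2013) changes of the innovation law. Our starting point is Mohr and Neumeyer (2019), whose marked empirical process test allows autoregressive covariates and is consistent against general changes of the volatility function. Mohr and Selk (2019) estimate the time of a change in the regression function, and Roy, Podder and Deb (2024) test both mean and variance. In this work the covariate dimension is fixed. Minimax theory for variance changes is available for high-frequency data (Bibinger, Jirak and Vetter, 2017) and for independent observations (Moen, 2024).

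That breaks and volatility persistence are easily confused is an old observation; see Lamoureux and Lastrapes (1990), Mikosch and St\u{a}ric\u{a} (2004) and Hillebrand (2005). Diebold and Inoue (2001) show that rare regime switches resemble long memory, and Berkes et al.\ (2006) give a test separating long memory from changes in the mean. Vogelsang (1999) shows that the power of several change point tests can fall as the break grows. These results concern particular statistics or models. We are not aware of an earlier lag threshold that applies to all tests.

We obtain such thresholds under a known innovation density. For fixed, bounded Lipschitz regimes and a bounded Lipschitz regression function, all of fixed order, the threshold is $(\log n)/C$, with $C$ the information rate of Chernoff (1952); see Koopmans (1960) for Markov processes. Since $C$ grows with the size of a scale break, non-monotonic power cannot be avoided. For shrinking Gaussian variance breaks with zero mean a second effect appears. A stable volatility function can record the current regime in fluctuations too small to be noticed, which lowers the threshold and finally caps it near $\sqrt n$. This is a version of the square root law for covert communication of Bash, Goeckel and Towsley (2013). Our lower bounds also use randomly chosen rough functions, in the spirit of Robins and Ritov (1997) and Shah and Peters (2020).

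Section 2 introduces the model and the test, section 3 states the thresholds, and section 4 discusses their scope. Assumptions and proofs are collected in the appendix.

\section{The model and test statistic}

Fix $p\in\mathbb N$ and let $d=d_n\ge p$. With $Z_t=(Y_{t-1},\dots,Y_{t-p})$ and $X_t=(Y_{t-1},\dots,Y_{t-d})$, we observe $Y_1,\dots,Y_n$ from
\begin{equation}\label{model}
Y_t=m(Z_t)+\si_t(X_t)\ep_t .
\end{equation}
The $\ep_t$ are i.i.d.\ and independent of $X_1$, with known density $f$ and distribution function $F$. Assumptions \textbf{(F)} on $f$ and \textbf{(M)} on $m$ are given in appendix A; the latter involves a known bound $L\ge2$. The null hypothesis is
\[
H_0(d):\quad \si_1=\dots=\si_n=\si\quad\text{for some measurable }\si:\R^d\to(0,\infty).
\]
Let $\cP_d$ be the set of all laws that arise in this way, with any $m$ satisfying \textbf{(M)} and any initial distribution. Let $\cP_d^{\rm st}$ be the subset in which $1/L\le\si\le L$ and the process is strictly stationary. Its members are geometrically mixing. Both sets increase with $d$.

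The alternative is a single change between two regimes satisfying \textbf{(S)},
\[
H_1:\quad \si_t(X_t)=\si_{(1)}(Z_t)\ \text{ for }t\le\tau,\qquad \si_t(X_t)=\si_{(2)}(Z_t)\ \text{ for }t>\tau .
\]
Write $Q_\tau$ for its law, started in the stationary distribution of regime 1, and $P\ph$ for the expectation of a possibly randomized test $\ph$ under $P$. We call the change \emph{detectable against} a class $\cP$ if there are tests with
\[
\sup_{P\in\cP}P\ph_n\to0\qquad\text{and}\qquad \min_{n/\log n\le\tau\le n-n/\log n}Q_\tau\ph_n\to1 .
\]
We call it \emph{masked by} $\cP$ if every sequence of tests satisfies
\begin{equation}\label{masked}
\frac1n\sum_{\tau=1}^{n-1}Q_\tau\ph_n\le 2e\sup_{P\in\cP}P\ph_n+o(1).
\end{equation}
A masked change is not detectable.

Let $q_i(y|z)=f((y-m(z))/\si_{(i)}(z))/\si_{(i)}(z)$, and let $q_i^k(\cdot|z)$ be the density of $k$ consecutive observations from regime $i$, started in state $z$. Define
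\begin{equation}\label{C}
\Omega_k(z)=\int_{\R^k}\min\{q_1^k(y|z),q_2^k(y|z)\}\,dy,\qquad C=-\lim_{k\to\infty}\frac1k\log\Omega_k(z).
\end{equation}
By Lemma \ref{overlap} the limit exists, does not depend on $z$, and lies in $(0,\infty)$. An overlap of this kind already appears in Remark 3.3 of Mohr and Neumeyer (2019): the drift of their statistic weights $\si_{(1)}^2-\si_{(2)}^2$ by a harmonic mean of the covariate densities before and after the change.

The idea of our test is as follows. Under $H_1$ some windows of $d$ observations could have come from either regime. A stable $\si$ must give such a window a single value, which is wrong for at least one regime. We expose the wrong values by marks whose mean is positive whenever the scale is incorrect in either direction. The weights must also cover the steps leading to the window, since otherwise $\si$ could steer the process away from it.

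For the marks, let $\chi(u)=E[e^{iu\log|\ep_1|}]$ and choose $u_0>0$ with $|\chi|\ge1/2$ on $[-u_0,u_0]$. Put
\begin{equation}\label{psi}
\psi(y)=1-\frac1{2u_0}\int_{-u_0}^{u_0}\frac{e^{iu\log|y|}}{\chi(u)}\,du,\qquad \psi(0)=1 .
\end{equation}
The integral is a deconvolution kernel on the logarithmic scale, as in Stefanski and Carroll (1990).

For the weights, fix a block length $D$ and let $M=\lfloor n/(2D\log n)\rfloor$. Segment 1 consists of $M$ consecutive blocks starting at time $p+1$, and segment 2 of $M$ consecutive blocks ending at time $n$. Within a block, $y_j,z_j,x_j$ denote the values of $Y_t,Z_t,X_t$ at step $j=1,\dots,D$. Given candidate transition densities $\hat q_1,\hat q_2$, let $\om\ge0$ be a function on $\R^{D-1}$ lying below both $\hat q_i^{D-1}(\cdot|z_1)$. Set $W=\int\om$ and
\begin{equation}\label{weights}
h_{ij}=\frac{\int\om(y)\,dy_j\cdots dy_{D-1}}{\hat q_i^{\,j-1}(y_1,\dots,y_{j-1}|z_1)}\in[0,1],\qquad j=1,\dots,D .
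\end{equation}
These weights are predictable.

We now specify the test. Let $D=d+1$, $\eta=\exp(-\sqrt{\log n})$, $R=\log\log n$ and $B=[-R,R]^p$. Divide $B$ into $\lceil2R\eta^{-6}\rceil^p$ congruent cubes. A \emph{candidate} is a triple $(\mu,s_1,s_2)$ of functions on $B$ that are constant on each cube. The values of $\mu$ lie in a fixed minimal $\eta^6$-net of $[-L,L]$, and those of $s_1,s_2$ in one of $[1/L,L]$. Let $\hat q_i$ be the transition density with location $\mu$ and scale $s_i$, and for $y\in\R^d$ let
\[
\om(y)=I\Big\{y\in[-R,R]^d,\ \Big|\log\frac{s_1(z_{d+1})}{s_2(z_{d+1})}\Big|>2\eta\Big\}\min_{i=1,2}\inf_{z\in B}\hat q_i^{\,d}(y|z).
\]
Here $z_{d+1}$ is a function of $y$. Set $h_{ij}=0$ unless $z_1\in B$ and $|y_1|,\dots,|y_{j-1}|\le R$, and define
\[
T_{ni}=\sum_{\text{blocks of segment }i}\ \sum_{j=1}^{D}h_{ij}\Big\{\psi\Big(\frac{y_j-\mu(z_j)}{s_i(z_j)}\Big)+\eta^4\Big\},\qquad i=1,2 .
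\]
The test $\hat\ph_n$ rejects if some candidate satisfies all of the following.
\begin{enumerate}
\item[(a)] $MW\ge\eta^{-7p-9}$.
\item[(b)] For each cube $A$, with $\mu_A$ the value of $\mu$ on $A$, and for both signs,
\[
\pm\sum_{t=p+1}^nI\{Z_t\in A\}\big(I\{Y_t\le\mu_A\pm\eta^5\}-F(0)\big)\ge n^{2/3}.
\]
\item[(c)] In each segment at least $M/2$ blocks have $z_1\in B$.
\item[(d)] $T_{ni}\le\eta^3MW$ for $i=1,2$.
\end{enumerate}
The test depends only on $n,d,p,L$ and $f$.

\section{Asymptotic results}

\begin{Theorem}\label{main}
Assume \textbf{(F)}, \textbf{(M)} and \textbf{(S)}, and let $\gamma\in(0,1)$.

{\bf (i)} For $n\ge n_0(p,L,f)$ and $p\le d\le(\log n)^2$, we have $\sup_{P\in\cP_d}P\hat\ph_n\le1/n$. If
\[
d\le(1-\gamma)\frac{\log n}{C},
\]
then the change is detectable against $\cP_d$ by the test $\hat\ph_n$.

{\bf (ii)} If
\[
d\ge(1+\gamma)\frac{\log n}{C},
\]
then the change is masked by $\cP_d^{\rm st}$. For some constant $K$ this remains true if $\si$ is required to be Lipschitz with constant $(\log n)^K$ and $m$ is known.
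\end{Theorem}

In particular, stationarity, bounds on $\si$ and Lipschitz continuity of $\si$ with a polylogarithmic constant do not move the threshold. Neither does knowledge of $m$ and of the two regimes.

\begin{Remark}\rm
Take Gaussian innovations, $m=0$ and constant regimes with variance ratio $v>1$. By Chernoff's theorem,
\[
C=C(v)=\max_{0\le\lambda\le1}\tfrac12\{\log(1-\lambda+\lambda v)-\lambda\log v\},
\]
which is increasing in $v$. A doubling of the standard deviation has $C\approx0.117$, so its critical order is about $8.5\log n$. If $d\sim c\log n$, breaks within the range allowed by \textbf{(S)} are detectable when $C(v)<1/c$ and masked when $C(v)>1/c$. Hence the non-monotonic power is a property of the testing problem and cannot be removed by a better statistic.
\end{Remark}

Since $C(1+\delta)\sim\delta^2/16$ as $\delta\to0$, Theorem \ref{main} suggests the critical order $16\delta^{-2}\log n$ for small breaks. For polynomially small breaks this is too large.

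\begin{Theorem}\label{local}
Let the innovations be standard normal and let $m=0$ be known, so that $\cP_d$ and $\cP_d^{\rm st}$ are restricted to $m=0$. Let $\si_{(1)}^2=1$ and $\si_{(2)}^2=1+n^{-b}$. Tests may depend on $b$.

{\bf (i)} Let $0<b<1/4$, $\gamma\in(0,1)$ and
\[
d^*=16(1-4b)\,n^{2b}\log n .
\]
The change is detectable against $\cP_d$ if $d\le(1-\gamma)d^*$, and masked by $\cP_d^{\rm st}$ if $d\ge(1+\gamma)d^*$.

{\bf (ii)} Let $1/4\le b<1/2$. The change is detectable against $\cP_d$ if $d\le\sqrt n/(\log n)^6$, and masked by $\cP_d^{\rm st}$ if $d\ge\sqrt n(\log n)^2$.
\end{Theorem}

\begin{Remark}\rm
The proof explains the factor $1-4b$. Perturbing a variance by $\pm\vartheta$, with signs unknown to the statistician, costs Kullback--Leibler information of order $\vartheta^4$ per observation. The volatility function knows the signs, and gains information of order $\vartheta^2$. Up to logarithms it can therefore store the regime in one window by taking $\vartheta^2=1/d$. This is needed only at the roughly $ne^{-dC}$ times at which the window is misleading. The perturbations go unnoticed when $ne^{-dC}\ll d^2$, which gives both parts of the theorem.
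\end{Remark}

The order $\log n$ in Theorem \ref{main} persists when the innovation law is unknown. For $a\in(0,1)$, let $\mathcal D_d(a)$ be the class of time-homogeneous Markov chains of order $d$, with any initial law, whose transition distributions all dominate a common measure of mass $a$. The measure may depend on the chain. This class contains every stable AR-ARCH model of order $d$ with $|m|\le L$, $1/L\le\si\le L$ and an innovation density that is at least $a/2$ on $[-2L^2,2L^2]$.

\begin{Proposition}\label{unknown}
Let the alternative satisfy \textbf{(F)}, \textbf{(M)} and \textbf{(S)}, and let $\gamma\in(0,1)$. If $d\le(1-\gamma)\log n/\log(1/a)$, the change is detectable against $\mathcal D_d(a)$ by a test that does not use $f$. If $d\ge(1+\gamma)(\log n)/C$ and $a$ is sufficiently small, depending on $f$ and $L$, it is masked by $\mathcal D_d(a)$.
\end{Proposition}

\section{Concluding remarks}

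Consistency for each fixed lag order, as in Mohr and Neumeyer (2019), does not by itself separate a break from persistence. In our model the separation of fixed regimes is possible up to the order $(\log n)/C$ and impossible beyond it. There is no conflict with the earlier result, because the masking processes depend on $n$.

The sharp constants require a known innovation density and a regression function of fixed order. Without these we obtain only the order of the threshold, in Proposition \ref{unknown}. Unbounded volatility functions, such as linear ARCH, are allowed under the null hypothesis but not as regimes of the alternative. The lower bounds use that the change time is unknown, and we do not treat the case of $d$ exactly at the threshold. Finally, $\hat\ph_n$ searches a very large set of candidates and its guarantees are for large $n$. A computationally efficient test attaining the threshold remains to be found.

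\appendix

\section{Assumptions}

Lipschitz constants refer to the maximum norm.
\begin{enumerate}
\item[\textbf{(F)}] The density $f$ is positive and continuously differentiable, with mean 0 and variance 1. For some $\kappa\ge0$ and $K<\infty$,
\[
(1+|y|)|f'(y)|\le K(1+|y|)^\kappa f(y).
\]
If $\kappa>0$, then $E[e^{c|\ep_1|}]<\infty$ for some $c>0$.
\item[\textbf{(M)}] $m:\R^p\to[-L,L]$ is Lipschitz with constant $L$.
\item[\textbf{(S)}] $\si_{(1)},\si_{(2)}:\R^p\to[1/L,L]$ are Lipschitz with constant $L$, and $\si_{(1)}\not\equiv\si_{(2)}$.
\end{enumerate}
In Theorem \ref{main} and Proposition \ref{unknown}, the functions $m,\si_{(1)},\si_{(2)}$ of the alternative do not depend on $n$.

\begin{Remark}\label{remF}\rm
Assumption \textbf{(F)} covers standardized normal, logistic and Student densities. It implies that $f'$ is integrable, so $f$ is bounded. It also implies that the partial derivatives of $\log\{f((y-a)/s)/s\}$ in $y,a,s$ are $O((1+|y|)^\kappa)$ when $(a,s)$ ranges over a compact subset of $\R\times(0,\infty)$. The function
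\[
g(y)=\inf\{f((y-a)/s)/s:\ |a|\le L,\ 1/L\le s\le L\}
\]
is positive and continuous. Put $a_0=\int g$. A stable chain of order $d$ with $|m|\le L$ and $1/L\le\si\le L$ satisfies Doeblin's condition in $d$ steps with mass $a_0^d$. It thus has a unique stationary law, and from any start its state after $t$ steps is within $(1-a_0^d)^{\lfloor t/d\rfloor}$ of that law in total variation.
\end{Remark}

\section{Proofs}

The positive constants $c,K$ may change from line to line. In bounds under the null hypothesis they do not depend on $\si$, on $m$ or on the initial law. Throughout, $n$ is sufficiently large.

\begin{Lemma}\label{overlap}
Assume \textbf{(F)}, \textbf{(M)} and \textbf{(S)}.

{\bf (i)} The limit in \eqref{C} exists, is independent of $z$ and lies in $(0,\infty)$. Moreover $\sup_z\Omega_k(z)\le Ke^{-Ck}$.

{\bf (ii)} Let $O\subset\R^p$ be a nondegenerate closed cube on which $\si_{(1)}-\si_{(2)}$ has no zero. For every $\gamma'>0$ there are $R_0,c>0$ such that, for all $d\ge p$,
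\[
\int_{[-R_0,R_0]^d}I\{(y_d,\dots,y_{d-p+1})\in O\}\min_i\inf_zq_i^d(y|z)\,dy\ge ce^{-(C+\gamma')d}.
\]
\end{Lemma}

\begin{proof}
Choose $r$ such that, under either regime and from any state, the next $p$ observations lie outside $B_r=[-r,r]^p$ with probability at most $a_0^p/2$. Let $c_r=\min_{|y|\le r}g(y)^p$, $\Omega_0=1$ and $V_k=\int_{B_r}\Omega_k(z)\,dz$. A minimum of products is at least the product of the minima, so
\begin{equation}\label{super}
\Omega_{k+p+l}(z)\ge\Omega_k(z)\,c_rV_l .
\end{equation}
Hence $U_j=c_rV_{j-p}$, $j\ge p$, is supermultiplicative. By Fekete's lemma $j^{-1}\log U_j$ converges to its supremum, which we denote by $-C$. Since $a_0^k\le\Omega_k\le1$, we have $0\le C\le\log(1/a_0)$. Also $V_l\le Ke^{-Cl}$.

Split $k$ observations into groups of $p$, and decompose according to the first group that lies in $B_r$. The inequality $\min(\alpha_1\beta_1,\alpha_2\beta_2)\le(\alpha_1+\alpha_2)\min(\beta_1,\beta_2)$ and the boundedness of the $q_i$ give
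\[
\Omega_k(z)\le K\sum_{1\le j\le k/p}(a_0^p/2)^{j-1}V_{k-jp}+(a_0^p/2)^{\lfloor k/p\rfloor}\le Ke^{-Ck},
\]
because $a_0e^C\le1$. Together with \eqref{super} for $k=0$, this identifies the limit.

For $z\in O$ the densities $q_1(\cdot|z)$ and $q_2(\cdot|z)$ have different variances. By compactness their Hellinger affinity is at most $1-c$ on $O$. Both $p$-step densities dominate $\prod g(y_j)$, so $\sup_z\int(q_1^{p+1}q_2^{p+1})^{1/2}<1$. Iteration gives $C>0$.

For (ii), choose $j$ with $U_j>e^{-(C+\gamma')j}$. Choose $R_0\ge r$ such that $O\subset[-R_0,R_0]^p$ and this inequality still holds when all integrations defining $U_j$ are restricted to $[-R_0,R_0]$. Concatenate $\lfloor(d-p)/j\rfloor$ such stretches of length $j$, as in \eqref{super}. Bound the remaining fewer than $p+j$ factors below by $g$, with the last $p$ coordinates restricted to $O$.
\end{proof}

\begin{Lemma}\label{mark}
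Under \textbf{(F)}, the function $\psi$ is real, $|\psi|\le3$, and for all $a\in\R$ and $s>0$,
\[
c\min\{1,(\log s)^2\}-K|a|\le E[\psi(a+s\ep_1)]\le K(\log s)^2+K|a| .
\]
\end{Lemma}

\begin{proof}
The first two claims follow from $\chi(-u)=\overline{\chi(u)}$ and $|\chi|\ge1/2$. By Fubini's theorem,
\[
E[\psi(s\ep_1)]=1-\frac{\sin(u_0\log s)}{u_0\log s},
\]
which proves the case $a=0$. By the Riemann--Lebesgue lemma $\psi$ is continuous at 0. Hence there is $s_0\in(0,1)$ with $1/2\le E[\psi(a+s\ep_1)]\le3$ for $s,|a|\le s_0$. For $s\ge s_0$, the shift by $a$ changes the expectation by at most $3|a|\,\|f'\|_1/s_0$. For $|a|\ge s_0$ it suffices to enlarge $K$.
\end{proof}

We shall use the following consequence of \eqref{weights}. Given the past of a block, let $\rho_j$ be the ratio of the true density of $y_1,\dots,y_j$ to $\hat q_i^{\,j}$, with $\rho_0=1$. If $G\ge0$ depends only on that past and on $y_1,\dots,y_{j-1}$, then
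\begin{equation}\label{identity}
E[h_{ij}G\mid\text{past}]=\int\om\,\rho_{j-1}\,G\,dy .
\end{equation}
For the test $\hat\ph_n$ this holds on the event $z_1\in B$.

\begin{proof}[Proof of Theorem \ref{main} (i)]
\emph{Level.} There are at most $\exp(\eta^{-7p})$ candidates. Fix a null law and a candidate satisfying (a).

Suppose first that $\sup_B|m-\mu|>2\eta^5$. The oscillation of $m$ on a cube is at most $L\eta^6$. So on some cube $A$ either $m<\mu_A-\eta^5$ throughout or $m>\mu_A+\eta^5$ throughout. Whatever $\si$ is, one of the two expressions in (b) is then a supermartingale with increments bounded by 1. By Azuma's inequality, (b) has probability at most $\exp(-n^{1/3}/2)$.

Suppose now that $\sup_B|m-\mu|\le2\eta^5$. Call step $j$ \emph{bad for $i$} if $|\log(\si(x_j)/s_i(z_j))|>\eta$. For every $y$ with $\om(y)>0$, step $d+1$ is bad for at least one $i$. Since $x_{d+1}=(y_d,\dots,y_1)$, this property does not involve the past of the block. We can therefore fix one $i$, the same for all blocks, such that step $d+1$ is bad for $i$ on a set of $\om$-mass at least $W/2$.

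Consider a block of segment $i$ with $z_1\in B$, and let $J$ be its first bad step. The event $\{J=j\}$ is predictable. On this event and where $\om>0$, Remark \ref{remF} gives $|\log\rho_{j-1}|\le Kd(1+R)^\kappa\eta\le\log2$. Thus \eqref{identity} yields
\begin{equation}\label{bad}
E\Big[\sum_jh_{ij}I\{j\text{ bad}\}\,\Big|\,\text{past}\Big]\ge\frac12\int\om\,I\{J\le D\}\,dy\ge\frac W4 .
\end{equation}
By Lemma \ref{mark}, whenever $h_{ij}>0$ the term in braces in $T_{ni}$ has conditional mean at least $c\eta^2I\{j\text{ bad}\}+\eta^4/2$. The contribution $\Delta$ of the block to $T_{ni}$ satisfies $|\Delta|\le4D$ and $\Delta^2\le16D\sum_jh_{ij}$. Take $\lambda=\eta^5$, so that $16\lambda D\le\eta^4/2$. From $e^{-x}\le1-x+x^2$ for $|x|\le1$ and \eqref{bad},
\[
E[e^{-\lambda\Delta}\mid\text{past}]\le\exp(-\lambda c\eta^2W/4).
\]
Blocks with $z_1\notin B$ contribute zero. The resulting exponential supermartingale shows that (c) and (d) hold together with probability at most
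\[
\exp\{\lambda(\eta^3-c\eta^2/8)MW\}\le\exp(-\eta^8MW)\le\exp(-\eta^{-7p-1}).
\]
Since $\eta^{-1}=n^{o(1)}$ and $\eta^{-1}/\log n\to\infty$, a union bound over the candidates gives level at most $1/n$.

\emph{Power.} Take a candidate within $K\eta^6$ of $(m,\si_{(1)},\si_{(2)})$ on $B$. All bounds below are uniform in $\tau$, since segment $i$ lies in regime $i$. For $z_1\in B$, $j\le d$ and $y\in[-R,R]^j$, we have $1/2\le q_i^j/\hat q_i^{\,j}\le2$. Lemma \ref{overlap} (ii) with $\gamma'=\gamma C/2$ gives $MW\ge n^{\gamma/2-o(1)}$, so (a) holds.

By \textbf{(F)}, $\min_{|y|\le R}g(y)=n^{-o(1)}$. Hence any group of $p$ observations falls in a given cube with conditional probability at least $n^{-o(1)}$. By comparison with a binomial variable, each of the $n^{o(1)}$ cubes is visited at least $n^{0.9}$ times, with probability tending to one. Each visit adds at least $c\eta^5$ to the compensators of the expressions in (b). Azuma's inequality now gives (b). Condition (c) follows from Markov's inequality, since $P(z_1\notin B)\to0$ uniformly over the blocks.

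Let $\Gamma_i$ be the sum of all weights $h_{ij}$ in segment $i$. By \eqref{identity}, $E[\Gamma_i]\le2MDW$. By Lemma \ref{mark}, the compensator of $T_{ni}$ is at most $2\eta^4\Gamma_i=o_P(\eta^3MW)$. The martingale part has variance at most $32MDW=o((\eta^3MW)^2)$. This proves (d).
\end{proof}

For the lower bounds we first let the volatility depend on auxiliary random labels, and then show that a deterministic function can supply them.

Let $\Lambda_t$ be i.i.d.\ labels in a finite set, independent of the innovations. Let $k,l\ge1$ with $k+l\le d+1$, and let $\Sigma$ be a measurable function with values in $[1/L,L]$. Put $N=dn^2\lceil a_0^{-d}\rceil$. Define $Y^*_t=\ep_t$ for $-N-d<t\le-N$ and
\begin{equation}\label{star}
Y^*_t=m(Z_t^*)+\Sigma(X_t^*;\Lambda_{t-1},\dots,\Lambda_{t-l})\,\ep_t,\qquad t>-N .
\end{equation}
Partition $\R^k$ into lattice cubes of side $w$. Given an assignment $\alpha$ of a label to each cube, define $\si_\alpha(X_t)$ by replacing each $\Lambda_s$ in $\Sigma$ with the label of the cube containing $(Y_s,\dots,Y_{s-k+1})$. Let $P_\alpha\in\cP_d^{\rm st}$ be the stationary law with volatility function $\si_\alpha$.

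\begin{Lemma}\label{labels}
For every test $\ph$,
\[
E[\ph(Y_1^*,\dots,Y_n^*)]\le\sup_\alpha P_\alpha\ph+e^{-n^2}+(N+n+d)^2(Kw)^k .
\]
\end{Lemma}

\begin{proof}
Start the chain with volatility $\si_\alpha$ at time $-N$ in the same way as $Y^*$. By Remark \ref{remF}, its law on $\{1,\dots,n\}$ is within $e^{-n^2}$ of $P_\alpha$, for every $\alpha$. Now draw the labels of the cubes independently from the law of $\Lambda_t$, revealing each one when its cube is first visited. The chain can be coupled to agree with $Y^*$ until some cube is visited twice. If the $k$-vectors ending at times $s<t$ lie in one cube, then each coordinate of the later vector is within $w$ of a specified earlier observation. The conditional densities are bounded, so this has probability at most $(Kw)^k$. Sum over $s$ and $t$.
\end{proof}

In both applications $\Lambda_t$ includes a component $A_t\in\{0,1,2\}$ with $P(A_t=1)=P(A_t=2)=1/n$. Let $S_t$ be the last nonzero value among $A_s$, $s<t$, and let $t_*$ be the last time $s\le0$ with $A_s\ne0$. With probability tending to one,
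\begin{equation}\label{tstar}
\sqrt n\le-t_*\le n\log n ,
\end{equation}
and we work on this event. The number of nonzero $A_s$ with $t_*\le s\le n$ is $O_P(1)$. Let $Y^\circ$ agree with $Y^*$ up to time $t_*$, and let it follow regime $S_t$ at each later time $t$, with the same innovations.

\begin{Lemma}\label{switch}
Suppose that $(N+n+d)^2(Kw)^k\to0$ and that the total variation distance between the laws of $Y^*$ and $Y^\circ$ on $\{1,\dots,n\}$ tends to zero. Then the change is masked by $\{P_\alpha\}$.
\end{Lemma}

\begin{proof}
For $1\le\tau<n$, consider the event that $S_1=\dots=S_\tau=1$ and $S_{\tau+1}=\dots=S_n=2$. These events are disjoint and independent of $t_*$. Each has probability $(2n)^{-1}(1-1/n)^{n-2}\ge1/(2en)$. On such an event regime 1 has run for at least $\sqrt n$ steps before time 1. By Remark \ref{remF} with order $p$, the conditional law of $Y^\circ$ is within $o(1)$ of $Q_\tau$, uniformly in $\tau$. Hence $E[\ph(Y^\circ)]\ge(2en)^{-1}\sum_\tau Q_\tau\ph-o(1)$, and Lemma \ref{labels} gives \eqref{masked}.
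\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
By monotonicity we may take $d=\lceil(1+\gamma)(\log n)/C\rceil$. Let $\Lambda_t=A_t$, $k=\lceil\gamma d/10\rceil$ and $l=d-k$. Then $l\ge(1+\gamma/2)(\log n)/C$. Since $N\le n^K$ and $k\ge c\log n$, a sufficiently small constant $w\le1$ makes the error in Lemma \ref{labels} tend to zero.

The log-likelihood ratio
\[
\ell_t=\sum_{u=t-l}^{t-1}\log\frac{q_2(Y_u|Z_u)}{q_1(Y_u|Z_u)}
\]
is a function of $X_t$. If $\kappa>0$, we evaluate it after truncating all coordinates at $\pm(\log n)^2$. By \textbf{(F)}, with probability tending to one the truncation affects none of the $O(n\log n)$ relevant observations. In either case $\ell_t$ is Lipschitz with constant $(\log n)^K$, by Remark \ref{remF}.

Let $\beta_s$ be the minimum of 1 and $k^2/w$ times the distance of $(Y_s,\dots,Y_{s-k+1})$ from the boundary of its cube. Starting from $r=\min\{1,(\ell_t+1)_+/2\}$, perform for $s=t-l,\dots,t-1$ the updates
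\[
r\ \leftarrow\ (1-\beta_sI\{A_s\ne0\})\,r+\beta_sI\{A_s=2\}.
\]
Set $\Sigma=(1-r)\si_{(1)}(Z_t)+r\si_{(2)}(Z_t)$. When labels are read from the cubes, the functions $\beta_sI\{A_s=i\}$ are Lipschitz with constant $k^2/w$, because $\beta_s$ vanishes on the boundaries. Each update keeps $r$ in $[0,1]$ and adds at most $Kk^2/w$ to its Lipschitz constant. Thus every $\si_\alpha$ is Lipschitz with constant $(\log n)^K$.

Condition on the labels and evaluate these quantities along $Y^\circ$. The one-step densities have uniformly bounded variation. Each coordinate is therefore within $w/k^2$ of $w\mathbb Z$ with probability at most $K/k^2$, so $P(\beta_s<1)\le K/k$. Hence, with probability tending to one, $\beta_s=1$ whenever $A_s\neq0$ and $t_*\le s\le n$. On this event $r=S_t-1$ at every $t\in(t_*,n]$ for which one of $A_{t-l},\dots,A_{t-1}$ is nonzero.

At any other $t\in(t_*,n]$, the last $l$ observations were all generated by regime $S_t$. Apart from the truncation event, the probability that the starting value of $r$ differs from $S_t-1$ is at most
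\[
e\sup_z\Omega_l(z)\le Kn^{-1-\gamma/2},
\]
by Lemma \ref{overlap} (i). A union bound shows that, with probability tending to one, $\Sigma=\si_{(S_t)}(Z_t^\circ)$ for all $t\in(t_*,n]$. On this event $Y^*=Y^\circ$ by induction. Lemma \ref{switch} completes the proof.
\end{proof}

For Theorem \ref{local} put $\delta=n^{-b}$, $v_1=1$ and $v_2=1+\delta$. Let $\phi_i$ be the $N(0,v_i)$ density and $\ell=\log(\phi_2/\phi_1)$. Then
\[
C_\delta:=-\log\int\sqrt{\phi_1\phi_2}=\tfrac12\log(1+\delta/2)-\tfrac14\log(1+\delta)\sim\delta^2/16 .
\]

\begin{proof}[Proof of Theorem \ref{local}, masking]
Take $d=\lceil(1+\gamma)d^*\rceil$ in case (i). In case (ii) take $d=\lceil\sqrt n(\log n)^2\rceil$ and $\gamma=1$. Let $\nu=\lfloor\gamma d/10\rfloor$ and $\vartheta=K_0(\nu^{-1}\log n)^{1/2}$, where $K_0$ is a large constant. Use labels $\Lambda_t=(A_t,\zeta_t)$ with independent uniform signs $\zeta_t$. Take $k=1$, $l=d$ and $w$ so small that the error in Lemma \ref{labels} tends to zero.

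Define a delayed classifier and a correlation sum by
\[
c_t=1+I\Big\{\sum_{u=t-d}^{t-\nu-1}\ell(Y_u)>0\Big\},\qquad B_t=\sum_{u=t-\nu}^{t-1}\zeta_{u-1}(Y_u^2-1).
\]
Let $r_t$ be the last nonzero value among $A_{t-d},\dots,A_{t-1}$, if there is one. Otherwise let $r_t=2$ if $B_t\ge\nu\vartheta/2$, let $r_t=1$ if $B_t\le-\nu\vartheta/2$, and let $r_t=c_t$ in the remaining case. Because of the delay, $c_{t+1},\dots,c_{t+\nu}$ are functions of $X_t$. We may therefore define
\begin{equation}\label{covert}
f_t=I\{c_u\ne r_t\text{ for some }t<u\le t+\nu\},\qquad \Sigma^2=v_{r_t}+(-1)^{r_t}\vartheta f_t\zeta_{t-1}.
\end{equation}
In words, the process writes its regime into $B$ whenever it foresees an error of the classifier.

Condition on $(A_t)$. Let $Y'$ agree with $Y^*$ up to $t_*$ and afterwards follow \eqref{covert} with $S_t$ in place of $r_t$ in both formulas. We compare $Y^*$ with $Y'$, and then $Y'$ with $Y^\circ$.

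Along $Y'$, the variables $\zeta_{u-1}(Y_u^2-1)-(-1)^{S_u}\vartheta f_u$, $u>t_*$, are martingale differences, where $\zeta_{u-1}$ is revealed together with $Y_u$. They have uniformly bounded conditional exponential moments of some positive order. By Bernstein's inequality, a sum of $\nu$ consecutive ones reaches $\nu\vartheta/2$ in absolute value with probability at most $2e^{-c\nu\vartheta^2}\le n^{-2}$. With probability tending to one this happens nowhere in $(t_*,n]$.

On that event $r_t=S_t$ for all $t\in(t_*,n]$. This is clear if one of $A_{t-d},\dots,A_{t-1}$ is nonzero. Otherwise $S$ is constant on $[t-d,t]$ and
\[
(-1)^{S_t}B_t>\vartheta\sum_{u=t-\nu}^{t-1}f_u-\nu\vartheta/2 .
\]
In particular $B_t$ never indicates the wrong regime, which settles the case $c_t=S_t$. If $c_t\ne S_t$, then all $f_u$ in the sum equal 1, and $B_t$ indicates the right regime. By induction $Y^*=Y'$ with probability tending to one.

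Next integrate out the signs. Given its own past, $Y'_t$ is $N(0,v)$ with $v=v_{S_t}$ if $f_t=0$. If $f_t=1$, it has the mixture law $\frac12N(0,v+\vartheta)+\frac12N(0,v-\vartheta)$. Let $\xi$ be the density of this mixture with respect to $N(0,v)$, and let $\theta=\vartheta/v$. Under $N(0,v)$,
\[
E[(\xi-1)^2]=\tfrac12(1-\theta^2)^{-1/2}+\tfrac12(1+\theta^2)^{-1/2}-1\le K\theta^4 .
\]
The inequality of arithmetic and geometric means gives $\log\xi(y)\ge-\theta^2y^2/v$. Since $x-1-\log x\le(x-1)^2+(\log x)_-^2$, it follows that $E[-\log\xi]\le K\vartheta^4$. By the chain rule, the Kullback--Leibler divergence of the law of $Y^\circ$ from that of $Y'$ is at most
\[
K\vartheta^4\sum_{t_*<t\le n}P(f_t=1),
\]
where $f_t$ is computed along $Y^\circ$, with $S_t$ in place of $r_t$.

Only $O_P(d)$ of these times have a nonzero value among $A_{t-d},\dots,A_{t-1}$. Consider any other $t$, and suppose that $S_t=1$; the other case is symmetric. The sums defining $c_{t+1},\dots,c_{t+\nu}$ consist of a common part of $d-2\nu+1$ terms, a left extension and a right extension. These involve disjoint sets of i.i.d.\ observations. The maximum $U\ge0$ of either extension satisfies $P(U>x)\le e^{-x}$, by the maximal inequality for likelihood ratios. So $E[e^{U/2}]\le2$, and Markov's inequality gives $P(f_t=1)\le4e^{-(d-2\nu)C_\delta}$. The divergence is therefore
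\[
O_P\Big(\frac{(\log n)^2}{d^2}\big\{d+n(\log n)e^{-(d-2\nu)C_\delta}\big\}\Big).
\]
In case (i), $(d-2\nu)C_\delta\ge(1+\gamma/2)(1-4b)\log n$ and $d^2\ge n^{4b}$, so this tends to zero. In case (ii) it tends to zero because $d^2\ge n(\log n)^4$. Pinsker's inequality and Lemma \ref{switch} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local} (i), detectability]
We may take $d=\lfloor(1-\gamma)d^*\rfloor$. Use the weights \eqref{weights} with $D=d+\lceil\delta^{-2}\rceil$, $\hat q_i=\phi_i$ and $\om=\min_i\phi_i^{\otimes(D-1)}$. Let $E_*$ refer to i.i.d.\ variables with density proportional to $\sqrt{\phi_1\phi_2}$. Under this law $\ell$ has mean $O(\delta^3)$ and variance $O(\delta^2)$. Since $D\delta^2=O(\log n)$, Jensen's inequality gives
\[
W=e^{-(D-1)C_\delta}E_*\Big[\exp\Big(-\tfrac12\Big|\sum_j\ell(y_j)\Big|\Big)\Big]\ge n^{-(1-\gamma)(1-4b)-o(1)} .
\]
Hence
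\begin{equation}\label{enough}
MW/D\ge n^{\gamma(1-4b)-o(1)} .
\end{equation}
Let $\Gamma_i=\sum h_{ij}$ and $T_i=\sum h_{ij}\psi(y_j/\sqrt{v_i})$, with sums over all steps of segment $i$. Reject if
\[
\Gamma_i\le MDW\log n\quad\text{and}\quad T_i\le MW/(\log n)^5\qquad\text{for }i=1,2 .
\]
Under $Q_\tau$ we have $E[\Gamma_i]=MDW$, and $T_i$ is centred with variance at most $9MDW$. By \eqref{enough} the power tends to one.

Now fix a null law. Put $a_{ij}=\log(\si(x_j)/\sqrt{v_i})$, $e_{ij}=\min(1,a_{ij}^2)$ and $e_0=(\log n)^{-4}$. For $j>d$ these quantities depend only on the current block. Also $e_{1j}+e_{2j}\ge\delta^2/10$, so $\sum_{j>d}(e_{1j}+e_{2j})>2e_0$. We can thus fix $i$ such that $\sum_{j>d}e_{ij}>e_0$ on a set of $\om$-mass at least $W/2$. In a block of segment $i$, let $J$ be the first $j$ with $e_{i1}+\dots+e_{ij}>e_0$. The event $\{J>j\}$ is known before step $j$.

Put $u=3\log n$. Under the candidate law $\phi_i^{\otimes D}$, at a step $j<J$ the conditional mean of $(\rho_j/\rho_{j-1})^{-u}$ equals
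\[
e^{ua_{ij}}\{1+u(1-e^{-2a_{ij}})\}^{-1/2}\le\exp(Ku^2e_{ij}),
\]
since $u|a_{ij}|\le3/\log n$. By the maximal inequality, the event $\{\rho_j<1/2\text{ for some }j<J\}$ has candidate probability at most $2^{-u}e^{Ku^2e_0}\le n^{-2}$. The same bound holds for its $\om$-mass. For $\Delta=\sum_{j\le J\wedge D}h_{ij}e_{ij}\in[0,2]$, identity \eqref{identity} therefore gives
\[
E[\Delta\mid\text{past}]\ge\frac{e_0}2\Big(\frac W2-n^{-2}\Big)\ge\frac{e_0W}8 .
\]
Since $e^{-\Delta/2}\le1-0.3\Delta$, the sum of the $\Delta$'s over the segment exceeds $ce_0MW$ with probability at least $1-\exp(-ce_0MW)$. By Lemma \ref{mark}, the compensator of $T_i$ is then at least $cMW/(\log n)^4$.

Stop the martingale part of $T_i$ just before the sum of the weights exceeds $MDW\log n$. It then has variance at most $9MDW\log n$, so it is $o_P(MW/(\log n)^5)$ by \eqref{enough}. The rejection probability thus tends to zero, uniformly over $\cP_d$.
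\end{proof}

\begin{proof}[Proof of Theorem \ref{local} (ii), detectability]
Let $k=\lceil\log n\rceil$ and $u=\lfloor n/(\log n)^3\rfloor$. Take $k$ consecutive intervals of length $3u$ at the beginning of the sample and $k$ at the end. In the $j$-th interval choose $U_j$ uniformly among the first $u$ times, independently of everything else. Call $(U_j,U_j+d]$ a \emph{gap}, and let $V_j$ be the sum of $Y_t^2$ over the $u$ times following this gap. Reject if
\begin{equation}\label{last}
\sum_{t=1}^n\psi(Y_t)\le\sqrt n\log n\qquad\text{and}\qquad\max_{j\le k}V_j<\min_{j>k}V_j .
\end{equation}
Under $Q_\tau$, the first sum has mean at most $Kn\delta^2\le K\sqrt n$ and variance at most $9n$. The $V_j/u$ deviate from the variances of their regimes by $O_P(\sqrt{k/u})=o_P(\delta)$, uniformly in $j$. So the power tends to one.

Under a null law $P$, let $e_t=\min\{1,(\log\si(X_t))^2\}$. By Lemma \ref{mark} and Chebyshev's inequality, the first condition in \eqref{last} implies $\sum_te_t\le K\sqrt n\log n$, outside an event of probability $o(1)$. Each time belongs to a gap with probability at most $d/u$, and $d\sqrt n(\log n)/u\le K(\log n)^{-2}$. By Markov's inequality, outside a further event of probability $o(1)$, the sum of the $e_t$ over the gaps is then at most $x=1/\log n$.

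Condition on the $U_j$. Let $\tilde P$ be the law obtained by replacing $\si$ with 1 in all gaps. Let $P'$ use $\si$ in the gaps as long as the accumulated sum of the $e_t$ over the gaps, including the current step, is at most $x$, and use 1 in the gaps afterwards. Outside the gaps both laws use $\si$. The laws $P$ and $P'$ agree on the event that this sum never exceeds $x$. The Kullback--Leibler divergence of $P'$ from $\tilde P$ is at most $Kx$.

Under $\tilde P$, every gap renews the state with $d$ independent standard normal variables. Hence $V_1,\dots,V_{2k}$ are i.i.d., and the second condition in \eqref{last} has probability at most $\binom{2k}{k}^{-1}$. By Pinsker's inequality the level is at most $\binom{2k}k^{-1}+K\sqrt x+o(1)\to0$, uniformly over $\cP_d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{unknown}]
For $a\le a_0$ we have $\cP_d^{\rm st}\subset\mathcal D_d(a)$, so masking follows from Theorem \ref{main} (ii).

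For detectability, let $\hat G_1$ and $\hat G_2$ be the empirical distribution functions of $(Y_t,Z_t)$ over the first and the last $\lfloor n/(2\log n)\rfloor$ times $t>p$. With $\Phi$ the standard normal law on $\R^{p+1}$, reject if $\int(\hat G_1-\hat G_2)^2d\Phi>1/\log n$. A chain in $\mathcal D_d(a)$ approaches its stationary law at rate $(1-a^d)^{\lfloor t/d\rfloor}$ from any start. Summing the resulting covariance and bias bounds shows that the statistic has expectation at most $Kda^{-d}(\log n)/n\le n^{-\gamma/2}$. So the level tends to zero.

Under $Q_\tau$ the statistic converges in probability, uniformly in $\tau$, to $\int(G_1-G_2)^2d\Phi$, where $G_i$ is the stationary distribution function of $(Y_t,Z_t)$ in regime $i$. The two laws have positive densities and different conditional variance functions. Hence this limit is positive.
\end{proof}

\end{document}
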